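# How Many Predictors Should Backward Elimination Remove at a Time?

Claude

*Autonomous unpublished manuscript*

Technical Report

**Abstract.** We determine how the reliability of backward elimination depends on the number $p$ of predictors removed per round, when the sample size barely reaches the number of variables $d$. The question arises in the TC$_{bw}$ algorithm for causal discovery, whose authors tried removing either one predictor or half of them. For sparse, well-conditioned Gaussian models and $p=\lfloor d^a\rfloor$, we show that the probability of returning a wrong Markov blanket is
$$\min\{1,\ d^{1/3}/p+p/d\}$$
up to logarithmic factors. Removal one at a time and halving both fail with probability bounded away from zero. Batches of size $d^a$ are consistent exactly when $a$ lies between $1/3$ and $1$, apart from the boundary case $a=1/3$, and this holds even with a single residual degree of freedom. The best exponent is $2/3$.

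## 1 Introduction

Many causal discovery algorithms begin by finding the Markov blanket of each variable. For Gaussian data, the Total Conditioning (TC) algorithm of Pellet and Elisseeff (2007) regresses each variable on all the others and tests the weights. These tests have almost no power when the sample size $n$ is close to the number of variables $d$. The variant TC$_{bw}$ was designed for that situation: it discards the $p$ least significant predictors, refits, and repeats.

Pellet and Elisseeff compared $p=1$ with halving, saw similar accuracy, and preferred halving for its speed. Batches are usually regarded in this way, as a cheap approximation to removal one at a time (see also Guyon *et al.*, 2002). We ask which batch size is the most accurate.

At the smallest sample sizes for which the regression can be tested at all, both of these choices are inconsistent, while a wide range of intermediate choices is consistent. The reason is that the first regression often gives a relevant weight the wrong sign. This weight must later cross zero without being eliminated. Small batches move it too slowly, and very large batches may discard it before it has moved.

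Section 2 sets up the model. Section 3 gives the algorithm and the main theorem, which section 4 applies to networks. Section 5 covers earlier work and limitations, and section 6 concludes. All proofs are in the appendix.

## 2 Background

### 2.1 Markov Blankets and Regression

Take $d$ centered, jointly Gaussian variables. Call one of them the target $Y$ and the other $d-1$ the predictors. After rescaling $Y$,
$$Y=\sum_{i\in S}\beta_iX_i+\varepsilon,\qquad X\sim N(0,\Sigma),\quad \varepsilon\sim N(0,1),$$
with $\varepsilon$ independent of $X$. The predictors in $S$ are *relevant* and the others are *null*. The set $S$ is the Markov blanket of $Y$. If the distribution has a directed acyclic graph as a perfect map, $S$ is the set of neighbors of $Y$ in the moral graph.

**Definition 2.1 (Regular problem)** *The problem is $\kappa$-regular if*

- *(R1) $1\le|S|\le\kappa$, and $1/\kappa\le|\beta_i|\le\kappa$ for $i\in S$;*
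- *(R2) the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$;*
- *(R3) for every set $P$ of predictors, each row of $(\Sigma_{PP})^{-1}$ has $\ell_1$ norm at most $\kappa$.*

Given (R2), condition (R3) holds with a larger constant if the network has connected components of bounded size. It also holds if $\Sigma^{-1}$ is diagonally dominant, because Schur complements inherit diagonal dominance.

We observe
$$n=d-1+m$$
independent samples, where $m\ge1$ is fixed and $d$ grows. The first regression thus has $m$ residual degrees of freedom, and $m=1$ means $n=d$.

### 2.2 Signs of Regression Weights

Let $\rho_i$ be the partial correlation of $Y$ and $X_i$ given the other predictors. The first regression gives $\beta_i$ the wrong sign with probability
$$\Pr\Big[t_{m+1}<-\sqrt{m+1}\,|\rho_i|\big/\sqrt{1-\rho_i^2}\Big],\tag{1}$$
where $t_{m+1}$ is a Student variable (see Lemma A.1). This is bounded away from zero for regular problems. For $n=d$ it equals $(1-|\rho_i|)/2$.

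Leamer (1975) observed that deleting one predictor cannot reverse the sign of a weight with a larger absolute $t$-statistic. Hence elimination with $p=1$ never repairs a wrong sign. Batches can, and we determine how large they must be.

## 3 Backward Elimination in Batches

### 3.1 BW($p$) Algorithm

We study the following form of the elimination step of TC$_{bw}$.

**Algorithm 1** Backward elimination with batch size $p$

```
procedure BW(p)
    P ← all predictors
    /* Stage 1: Reduction */
    while |P| > d/2 do
        regress Y on P and remove the p predictors with smallest |t|
    /* Stage 2: Testing */
    loop
        regress Y on P and let I ← {j ∈ P : |t_j| ≤ log d}
        if I is empty then return P
        remove the min(p, |I|) members of I with smallest |t|
```

The algorithm *fails* if it returns a set other than $S$. It ranks predictors as TC$_{bw}$ does, but it tests them more cautiously. The pseudocode of TC$_{bw}$ accepts any predictor found significant in any round, at level $2/(d(d-1))$. We postpone testing, use the critical value $\log d$, and accept only the final set.

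### 3.2 Probability of Failure

**Theorem 3.1** *Fix $\kappa$, $m$ and $a\in[0,1)$, and let $p=\lfloor d^a\rfloor$. There are constants $c,C>0$ such that the following hold for large $d$, uniformly over $\kappa$-regular problems.*

*(i) With $\varphi=\min\{1,\ d^{1/3}/p+p/d\}$,*
$$(\log d)^{-C}\varphi\ \le\ \Pr[\mathrm{BW}(p)\text{ fails}]\ \le\ (\log d)^{C}\varphi .$$

*(ii) If $a<1/3$, the probability that BW($p$) succeeds although some relevant weight has the wrong sign in the first regression is $o(1)$. In particular, BW($p$) fails with probability at least $c$.*

*(iii) For every integer $1\le p'\le d/2$, each relevant predictor is among the $p'$ least significant in the first regression with probability at least $cp'/d$. In particular, halving fails with probability bounded away from zero.*

| Batch size | Probability of failure |
|---|---|
| $p=1$, or $p=d^a$ with $a<1/3$ | at least a constant |
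| $p=d^a$ with $1/3\le a\le2/3$ | $d^{1/3-a+o(1)}$ |
| $p=d^a$ with $2/3\le a<1$ | $d^{a-1+o(1)}$ |
| halving | at least a constant |

For example, take $n=d$, $\Sigma=I$ and a single relevant weight equal to $0.2$. By (1), removal one at a time asymptotically fails at least 40% of the time. Batches of size $d^{2/3}$ fail with probability $d^{-1/3+o(1)}$.

### 3.3 Origin of the Exponents

The following informal picture guides the proof. Initially every estimated weight has an error of order one. The first $r$ weights to be removed have size at most about $r/d$, so their squares sum to about $r^3/d^2$. This hardly changes the fit while $r\ll d^{2/3}$. Once $r\gg d^{2/3}$, on the other hand, the typical error is small whichever null predictors were removed.

A weight with the wrong sign must therefore cross zero within about $d^{2/3}/p$ rounds, in steps of about $p/d^{2/3}$. At that time, weights within $d^{-1/3}$ of zero are being eliminated. The chance of landing in this window is the ratio $d^{1/3}/p$. The other term, $p/d$, is the chance of being removed in the first round.

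## 4 Consequences for Structure Learning

Consider a Gaussian network in which the regression of every node on the others is $\kappa$-regular. As in TC$_{bw}$, we link two nodes if either selects the other.

**Corollary 4.1** *With $p=\lfloor d^{2/3}\rfloor$, the expected numbers of wrong Markov blankets and of missing moral links are at most $d^{2/3}(\log d)^C$. With halving, both are at least $cd$. With $p=\lfloor d^a\rfloor$ and $0\le a<1/3$, the first is at least $cd$, and so is the second if the network consists of disjoint arcs.*

For comparison, the $t$-statistic of a true link in the first regression is bounded in probability. TC, whose significance level tends to zero, therefore finds only $o(d)$ true links on average. Elimination with the right batch size finds almost all of them from the same data.

## 5 Discussion

The closest guarantees we know of for backward elimination require a much stronger signal. Couvreur and Bresler (2000) proved recovery for sufficiently small noise. Ament and Gomes (2021) gave the explicit condition $\sigma_{\min}(X)\min_{i\in S}|\beta_i|>2\|\varepsilon\|$ on the data matrix and the noise vector. In our setting $\sigma_{\min}(X)$ is of order $d^{-1/2}$, so this asks for weights of order $d$. The condition of Elesedy *et al.* (2020) for iterative magnitude pruning asks for weights of order $\sqrt{d\log d}$. Those results cover arbitrary designs. For regular Gaussian designs, Theorem 3.1 gives recovery with weights of order one, a matching lower bound, and the dependence on the batch size.

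Part (ii) can be read as an extension of Leamer's sign rule from single deletions to batches of nearly $d^{1/3}$. The leave-one-predictor-out argument of Lemma A.3 adapts a standard device (e.g., El Karoui *et al.*, 2013).

Our results concern backward elimination specifically. Other methods can work with $n\ll d$ under their own assumptions (e.g., Meinshausen and Bühlmann, 2006). We have not optimized the logarithmic factors or run experiments, so the theorem says little about networks of a hundred nodes. We also leave open consistency at $a=1/3$, batch sizes between $2$ and $d^{o(1)}$, and whether (R3) is needed.

## 6 Conclusion

When there are about as many samples as variables, the batch size decides whether backward elimination is consistent. Batches must be large enough to carry a wrongly signed weight past zero, and small enough to spare it in the first round. Balancing the two requirements gives $p\approx d^{2/3}$.

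## A Appendix: Proofs

Write $\ell=\log d$. The constants $c,C$ depend only on $\kappa,m,a$ and may change from line to line. The notation $A\lesssim B$ means $A\le\ell^CB$. An event holds *w.h.p.* if its probability is $1-o(1)$, and *w.o.p.* if its probability is $1-d^{-\omega(1)}$. Matrix norms are operator norms unless marked otherwise.

We use standard Wishart identities (Muirhead, 1982, ch. 3) and the following facts.

- **(F1)** $\Pr[\chi_u^2\ge2u+3x]\le e^{-x}$ and $\Pr[\chi^2_u\le xu]\le(ex)^{u/2}$. Also, $\mathbb E(u/\chi_u^2)^{(u-1)/2}=(u/2)^{(u-1)/2}\sqrt\pi/\Gamma(u/2)\le C^u$.
- **(F2)** Let $G$ be a standard Gaussian $N\times\nu$ matrix. Then $\Pr[\|G\|>\sqrt N+\sqrt\nu+x]\le e^{-x^2/2}$. If $N\ge\nu\ge2$ and $u=N-\nu+1$, then $\Pr[\|(G^TG)^{-1}\|>x]\le(e^2N/(u^2x))^{u/2}$ (Chen and Dongarra, 2005).
- **(F3)** If $U$ is uniform on $SO(\nu)$, $\nu\ge3$, and $f$ is $L$-Lipschitz in the Frobenius norm, then $\Pr[f(U)>\mathbb Ef(U)+Lx]\le e^{-c\nu x^2}$ (Meckes, 2019, ch. 5).

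From now on $X$ and $\varepsilon$ denote the data matrix and the noise vector, and all sets $P$ contain $S$. For the regression on $P$, with estimate $\hat\beta$ and residual sum of squares $\mathrm{RSS}(P)$, put
$$r=n-|P|,\quad K=(X_P^TX_P)^{-1},\quad\theta=\hat\beta-\beta_P,\quad R=1+\|\theta\|^2,\quad z_j=\hat\beta_j/\sqrt{K_{jj}}.$$
Ranking by $|z_j|$ is the same as ranking by $|t_j|$. Let $\tau$ be the $p$-th smallest $|z_j|$ among the null predictors. Let $\Delta=\mathrm{RSS}(P)-\mathrm{RSS}(P_0)$, where $P_0$ is the full set. Vectors are extended by zeros when needed. There are at most $d^r$ sets $P$ with a given $r$, and at most $2^d$ in all.

Removing a set $D$ of null predictors replaces $\theta$ and $K$ by
$$\theta'=\theta-K_{\cdot D}(K_{DD})^{-1}\theta_D,\qquad K'=K-K_{\cdot D}(K_{DD})^{-1}K_{D\cdot},$$
and increases the RSS by $\delta=\theta_D^T(K_{DD})^{-1}\theta_D$. By Cauchy–Schwarz,
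$$\|\theta'-\theta\|^2\le\delta\operatorname{tr}K,\qquad(\theta_i'-\theta_i)^2\le\delta\,(K_{ii}-K'_{ii}).\tag{2}$$

### A.1 Bounds Valid for All Sets

Define
$$\Theta=(\Sigma_{PP})^{-1}+\theta\theta^T,\qquad W=\Theta^{1/2}K^{-1}\Theta^{1/2},\qquad T=\max\{1,\ r^2\|W^{-1}\|/n\}.$$

**Lemma A.1** *For fixed $P$, the variables $\theta$, $W$, $\Delta$ are independent. The matrix $W$ is standard Wishart with $n+1$ degrees of freedom, and $\Delta\sim\chi^2_{r-m}$. We may write $\theta=y/\chi$, where $y\sim N(0,(\Sigma_{PP})^{-1})$ and $\chi^2\sim\chi^2_{r+1}$ are independent of each other and of $(W,\Delta)$.*

*Proof.* Given $X$, we have $\theta\sim N(0,K)$, and $\Delta$ is the squared norm of the projection of $\varepsilon$ on an $(r-m)$-dimensional space orthogonal to $X_P$. This proves the claims on $\Delta$.

The joint density of $M=K^{-1}$ and $\theta$ is proportional to $(\det M)^{(n-|P|)/2}\exp(-\operatorname{tr}(\Theta M)/2)$. Given $\theta$, the matrix $M$ is thus Wishart with $n+1$ degrees of freedom and scale $\Theta^{-1}$. Integrating out $M$ leaves a density proportional to $(1+\theta^T\Sigma_{PP}\theta)^{-(n+1)/2}$, which is that of $y/\chi$. □

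**Lemma A.2** *Let $a>0$. W.o.p., every $P$ with $|P|\ge d/3$ satisfies:*

*(i) $\|(K_{DD})^{-1}\|\lesssim r+|D|$ for all $D\subseteq P$, and in particular $K_{jj}\gtrsim1/r$;*

*(ii) $\tau^2\lesssim r(r+p)^2R/n^3$.*

*If also $r\ge m+p$, then:*

*(iii) $RT\lesssim\Delta n^3/r^4\lesssim n^3/r^3$;*

*(iv) $\operatorname{tr}K_{DD}\lesssim\big(|D|+T(1+\|\theta_D\|^2)\big)/r$ whenever $|D|\le r$ or $D=P$.*

*Proof.* By (F1) and union bounds, w.o.p. all these sets satisfy $cn\le\|y\|^2\le Cn$, $\chi^2\lesssim r$ and $\Delta\lesssim r$. Consequently,
$$n/r\lesssim n/\chi^2\lesssim R\lesssim n/\chi^2.\tag{3}$$

(i) The matrix $(K_{DD})^{-1}$ is Wishart with $r+|D|$ degrees of freedom and scale at most $\kappa I$. Apply the first part of (F2) with $x^2=(r+|D|)\ell^2$, and take a union bound over $P$ and $D$.

(ii) Let $x=(r+p)\ell^2/n$. We claim that at least $p$ null coordinates have $|y_j|\le Cx$. If $x>1$, this follows from $\|y\|^2\le Cn$.

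Otherwise write $y=y'+\kappa^{-1/2}\xi$, where $y'$ and $\xi$ are independent Gaussian vectors and $\xi$ is standard. Except with probability $e^{-2d}$ we have $\|y'\|^2\le Cn$, so at least $d/4$ null coordinates have $|y'_j|\le C$. Given $y'$, each of these satisfies $|y_j|\le x$ independently with probability at least $cx$. By Chernoff's bound, fewer than $p$ do so with probability at most $e^{-c(r+p)\ell^2}$. A union bound proves the claim.

For these coordinates, (3) gives $\theta_j^2\lesssim(r+p)^2R/n^3$. Now use $K_{jj}\gtrsim1/r$.

(iii) Put $u=r-m$ and $h=(u-1)/2$. By (F2), $\Pr[T>x]\le(C/x)^{(r+2)/2}$ for $x\ge1$, so $\mathbb ET^h\le C^u$. Independence and (F1) give
$$\mathbb E\big(Tu^2/(\chi^2\Delta)\big)^h\le C^u.$$
There are at most $(en/u)^u$ sets with this value of $u$. By Markov's inequality, the probability that one of them has $Tu^2/(\chi^2\Delta)>C'(n/u)^2$ is at most $n(eC)^u(C')^{-h}$. For a large constant $C'$, this is at most $n2^{-u}$. Sum over $u\ge p$ and use (3).

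(iv) We first show that
$$\operatorname{tr}W^{-1}\lesssim n/r+\|W^{-1}\|.\tag{4}$$
Let $l=\lceil\ell\rceil$. Each principal minor of $W^{-1}$ of order $l$ is the reciprocal of a product of $l$ independent chi-square variables, each with at least $r+2$ degrees of freedom. By (F1) and Markov's inequality with exponent $r/2$, it exceeds $(C/r)^l$ with probability at most $e^{-3rl}$. There are at most $d^{r+l}\le e^{2rl}$ choices of the set and the minor, so w.o.p. no minor does.

The sum of the products of eigenvalues of $W^{-1}$ over ordered $l$-tuples of distinct indices is $l!$ times the sum of these minors. It is therefore at most $(Cn/r)^l$. It is also at least $(\operatorname{tr}W^{-1}-l\|W^{-1}\|)_+^l$. This proves (4).

Next, condition on $\theta$ and on the spectrum of $W$. Let $B$ consist of the columns of $\Theta^{1/2}$ indexed by $D$. Then
$$K_{DD}=B^TW^{-1}B,\qquad\|B\|_F^2\le\kappa|D|+\|\theta_D\|^2,\qquad\|B\|^2\le\kappa+\|\theta_D\|^2.$$
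The law of $W$ is invariant under rotations. The function $U\mapsto\|W^{-1/2}UB\|_F$ has Lipschitz constant at most $\|W^{-1}\|^{1/2}\|B\|$ and mean square $\operatorname{tr}W^{-1}\,\|B\|_F^2/|P|$. By (F3), except with probability $e^{-cx}$,
$$\operatorname{tr}K_{DD}\le\frac Cn\Big(\|B\|_F^2\operatorname{tr}W^{-1}+x\|B\|^2\|W^{-1}\|\Big).\tag{5}$$
Take $x=r\ell^2$, which allows a union bound over the stated pairs $(P,D)$. Together with (4), this gives
$$\operatorname{tr}K_{DD}\lesssim|D|/r+|D|T/r^2+T(1+\|\theta_D\|^2)/r.$$
The last term absorbs the middle one if $|D|\le r$. By (3), it also does so if $D=P$. □

### A.2 The Reference Run

The *reference run* is BW($p$) with the predictors in $S$ exempt from removal and testing. Its sets are $P_0\supset P_1\supset\cdots$, and an index $k$ refers to the regression on $P_k$. In Stage 1 we have $r_k=m+kp$. The next two lemmas hold for all $a\in[0,1)$.

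**Lemma A.3** *(i) W.o.p., $(\theta^k_j)^2\lesssim R_k/n$ for all $k$ and all $j\in P_k$.*

*(ii) For each $i\in S$ there are a $\sigma$-field $\mathcal F_i$ and a standard Gaussian vector $g$ independent of it such that*
$$\hat\beta_i^k=\mu_k+\langle v_k,g\rangle,$$
*where all $P_k,\tau_k,\mu_k,v_k$ are $\mathcal F_i$-measurable. W.o.p., $cR_k/n\le\|v_k\|^2\le CR_k/n$ for all $k$.*

*Proof.* Fix a predictor $j$ with data column $x$. Write $X_{-j}=x\gamma^T+E$, where $\gamma=\Sigma_{-j,j}/\Sigma_{jj}$. The matrix $E$ is independent of $x$, and its rows are $N(0,\Gamma)$ with the spectrum of $\Gamma$ in $[1/\kappa,\kappa]$. Let $\mathcal F_j$ be generated by $x$ and by the projections of $E$ and $\varepsilon$ on $x^\perp$. Then
$$g=(x^T\varepsilon,\ \Gamma^{-1/2}E^Tx)/\|x\|$$
is standard Gaussian and independent of $\mathcal F_j$.

In a regression that includes $j$, the weights, $z$-values and $t$-statistics of the other predictors depend only on the data projected on $x^\perp$. The run that exempts $S\cup\{j\}$ is therefore $\mathcal F_j$-measurable. Along this run, the normal equation for $x$ reads
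$$(\Sigma\theta)_j/\Sigma_{jj}=\theta_j+\gamma^T\theta_{-j}=\langle v,g\rangle,\qquad v=(1,\ -\Gamma^{1/2}\theta_{-j})/\|x\|.\tag{6}$$
W.o.p. $cn\le\|x\|^2\le Cn$, and hence $|(\Sigma\theta)_j|\lesssim\sqrt{R/n}$ in all rounds of this run.

This run agrees with the reference run for as long as the latter retains $j$. A union bound over $j$ gives $\|\Sigma_{P_kP_k}\theta^k\|_\infty\lesssim\sqrt{R_k/n}$, and (R3) yields (i).

For (ii), take $j=i$ in (6). By (i), $1+\|\theta^k_{-i}\|^2\ge R_k/2$, which gives the bounds on $\|v_k\|$. □

Say that a *loss* occurs if $|z_i^k|<\tau_k$ for some $i\in S$ and some round $k$ of Stage 1.

**Lemma A.4** *If a loss occurs, BW($p$) removes a relevant predictor. The probability that BW($p$) fails without a loss is $O(d^{-2})$.*

*Proof.* In Stage 1 the actual and reference runs agree until the first loss, at which the actual run removes a member of $S$. It remains to treat Stage 2.

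By (F1) and (F2), w.o.p. all $P$ with $|P|\le d/2$ satisfy
$$\|K\|\le C/n,\qquad c\le\mathrm{RSS}/r\le C,\qquad K_{jj}\ge\|X_j\|^{-2}\ge c/n,\qquad R\le1+\|K\|\|\varepsilon\|^2\le C.$$
By Lemma A.3(i), relevant predictors then have $|t_i|\ge c\sqrt n$ throughout Stage 2 of the reference run. So the two runs continue to agree.

Suppose they stop at a set $P$ with $u\ge1$ null predictors. Each of these has $\theta_j^2\ge c\ell^2/n$, so $\mathrm{RSS}(S)-\mathrm{RSS}(P)\ge cu\ell^2$. For fixed $P$ this difference is $\chi_u^2$, and it exceeds $11u\ell$ with probability at most $d^{-3u}$. Summing over $u$, with at most $d^u$ sets for each $u$, gives $O(d^{-2})$. □

### A.3 The Upper Bound

Until the end of Lemma A.8, assume $a>0$ and fix $i\in S$. We may take $\beta_i>0$. Write $b_k=\hat\beta_i^k$.

Call a round $k\ge1$ of Stage 1 *active* if $\|v_k\|\ge\ell^{-C_0}$. This property is $\mathcal F_i$-measurable. By Lemma A.3 we can choose $C_0$ so that, w.o.p., $b_k\ge\beta_i/2$ in every inactive round $k\ge1$. By Lemmas A.3(ii) and A.2(iii), w.o.p. all active rounds satisfy
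$$R_k\gtrsim n,\qquad r_k\lesssim n^{2/3}.\tag{7}$$

**Lemma A.5** *The probability of a loss is $\lesssim d^{1/3}/p+p/d$.*

*Proof.* Since $|S|\le\kappa$, it suffices to consider $i$. If $|z_i^k|<\tau_k$ with $k\ge1$, Lemma A.2 gives
$$b_k^2<\tau_k^2K^k_{ii}\lesssim\frac{r_k^3R_k}{n^3}\cdot\frac{T_k(1+b_k^2)}{r_k}\lesssim\frac{1+b_k^2}{r_k}.$$
As $r_k\ge p$, it follows that $|b_k|\lesssim r_k^{-1/2}$, and so the round is active. In an active round, the density of $b_k$ given $\mathcal F_i$ is $\lesssim1$. By (7), the total probability over $k\ge1$ is
$$\lesssim\sum_{k\ge1:\ kp\lesssim n^{2/3}}(kp)^{-1/2}\lesssim n^{1/3}/p.$$

In round $0$, Lemma A.1 gives $K_{ii}=\Theta_{ii}/\tilde\chi^2$, where $\tilde\chi^2\sim\chi^2_{m+2}$ is independent of $(y,\chi)$. Lemma A.2(ii) and (3) give $\tau_0\lesssim p/(n\chi)$. A loss therefore implies
$$|b_0|\le x\sqrt{1+b_0^2},\qquad x=\ell^Cp/(n\chi\tilde\chi).$$
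Then either $x>1/2$ or $|b_0|\le2x$. Given $(\chi,\tilde\chi)$, the density of $b_0$ is at most $C\chi$. The probability is thus at most $C\,\mathbb E[x(1+\chi)]\lesssim p/n$, because $1/\chi$ and $1/\tilde\chi$ have finite means for $m\ge1$. □

### A.4 The Lower Bounds

The lower bounds need sharper control along the run than Lemma A.2 gives for arbitrary sets. Write $\delta_k=\Delta_{k+1}-\Delta_k$.

**Lemma A.6** *Let $0<a<2/3$. W.h.p., $(b_1-b_0)^2\lesssim p^3/n^2$, and every round $k\ge1$ of Stage 1 satisfies*
$$R_kT_k\lesssim n,\qquad\delta_k\lesssim(p+T_k)\tau_k^2.$$

*Proof.* *The first round.* W.h.p., $n/\ell\le R_0\le n\ell$. For $P_0$ we have $\mathbb E\operatorname{tr}W^{-1}=(d-1)/m$, so w.h.p. $\operatorname{tr}W^{-1}\le n\ell$. Inequality (5) holds for $P_0$ as well. With $x=\ell^2$ and Lemma A.3(i), it gives $K^0_{jj}\lesssim1+(\theta^0_j)^2\lesssim1$ for all $j$.

Let $D$ be the first batch. Parts (ii) and (i) of Lemma A.2 give
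$$\|\theta_D^0\|^2\lesssim p\tau_0^2\lesssim p^3/n^2,\qquad\Delta_1\lesssim p^4/n^2.$$
Parts (iii) and (iv) then give $R_1T_1\lesssim n$ and $\operatorname{tr}K^1\lesssim n/p$.

On $P_1$ we have $\theta^1-\theta^0=K^1X_{P_1}^TX_D\,\theta^0_D$. For a fixed $D$, given $X_{P_1}$, row $j$ of $K^1X_{P_1}^TX_D$ is Gaussian, with mean of norm at most $\kappa^2$ and covariance at most $\kappa K^1_{jj}I$. By (F1) and a union bound over the at most $d^p$ choices of $D$,
$$(\theta_j^1-\theta_j^0)^2\lesssim(1+pK^1_{jj})\,p^3/n^2\qquad(j\in P_1).\tag{8}$$
Summing gives $\|\theta^1-\theta^0\|^2\lesssim p^3/n$. Since $a<2/3$, we get $R_1\gtrsim n$, and hence $T_1\lesssim1$. Lemmas A.2(iv) and A.3(i) now give $K^1_{ii}\lesssim1/p$, so (8) proves the first claim.

*Later rounds.* Let $D$ be the batch of a round $k\ge1$, and omit the index $k$. We have $\|\theta_D\|^2\le\tau^2\operatorname{tr}K_{DD}$, and by Lemma A.2,
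$$T\tau^2\lesssim r^3RT/n^3\lesssim\Delta/r\lesssim1.\tag{9}$$
The term $T\|\theta_D\|^2/r$ in Lemma A.2(iv) is therefore $o(\operatorname{tr}K_{DD})$, which leaves $\operatorname{tr}K_{DD}\lesssim(p+T)/r$. By Lemma A.2(i), $\delta\lesssim r\|\theta_D\|^2\lesssim(p+T)\tau^2$, as claimed.

Let $M_k=\max\{1,R_1/n,\dots,R_k/n\}$. The bound on $\delta$ and (9) give
$$\Delta_{k+1}\le(1+\ell^C/r_k)\Delta_k+\ell^CM_k\,p\,r_k^3/n^2.$$
Since $\sum_{k\ge1}\ell^C/r_k\le\ell^C(1+\ell)/p=o(1)$, we obtain $\Delta_{k+1}\lesssim M_kr_{k+1}^4/n^2$. By Lemma A.2,
$$R_{k+1}T_{k+1}\lesssim M_kn,\qquad\operatorname{tr}K^{k+1}\lesssim M_kn/r_{k+1}.\tag{10}$$

It remains to show that $M_k\lesssim1$. For $1\le k'\le k''\le\min\{2k',k+1\}$, inequality (2) gives
$$\|\theta^{k''}-\theta^{k'}\|^2\le\Delta_{k''}\operatorname{tr}K^{k'}\lesssim M_k^2r_{k''}^3/n.$$
The triangle inequality over dyadic ranges yields, for a fixed $C$,
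$$\sqrt{R_{k+1}/n}\le\sqrt{M_1}+\ell^CM_k\,r_{k+1}^{3/2}/n.$$
By induction, $M_k\le4M_1\lesssim1$ for as long as $4\ell^C\sqrt{M_1}\,r_k^{3/2}\le n$. In all later rounds $r_k^3\gtrsim n^2$, and Lemma A.2(iii) gives $R_k\lesssim n$ directly. Thus $M_k\lesssim1$ throughout, and (10) finishes the proof. □

The next lemma says that narrowing a window by a factor $\Lambda$ reduces the chance of hitting it by a factor $O(\Lambda)$ at most.

**Lemma A.7** *Let $g$ be standard Gaussian, and let $f_k(g)=\mu_k+\langle v_k,g\rangle$ be at most $d$ fixed affine functions. If $\Lambda\ge1$ and $0<\Lambda w_k\le\|v_k\|/(64\ell)$ for all $k$, then*
$$\Pr[\exists k:|f_k|\le\Lambda w_k]\le48\Lambda\Pr[\exists k:|f_k|<w_k]+2de^{-\ell^2/2}.$$

*Proof.* Let $g'$ be an independent copy of $g$. Let $A$ be the set of angles $\psi$ for which $|f_k(g\cos\psi+g'\sin\psi)|<w_k$ for some $k$.

Suppose that $|f_k(g)|\le\Lambda w_k$ for some $k$, and take the first such $k$. Put $G=\langle v_k,g\rangle$ and $G'=\langle v_k,g'\rangle$. Outside an event of probability $2de^{-\ell^2/2}$, we have $|G|\le\ell\|v_k\|$. Given $g$, we have $|G'|\ge\|v_k\|/2$ with probability at least $1/2$.

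When both bounds hold, $h=4\Lambda w_k/|G'|$ is at most $1/(8\ell)$. On $[-h,h]$, the derivative of $\mu_k+G\cos\psi+G'\sin\psi$ has absolute value between $|G'|/2$ and $2|G'|$. This function therefore traverses $(-w_k,w_k)$, over an interval of length at least $w_k/|G'|$. Hence $A$ fills at least a fraction $1/(8\Lambda)$ of $[-h,h]$.

By the Hardy–Littlewood maximal inequality, the centers of arcs in which $A$ has density at least $1/(8\Lambda)$ form a set of measure at most $24\Lambda|A|$. The law of $A$ is invariant under rotations. So $0$ is such a center with probability at most $24\Lambda\Pr[0\in A]$, and the claim follows. □

**Lemma A.8** *If $0<a<1/3$, then $\Pr[b_0<0\text{ and no loss occurs}]=o(1)$. If $1/3\le a<2/3$, a loss occurs with probability $\gtrsim d^{1/3}/p$.*

*Proof.* Put $w_k=\tau_k/(\ell^{C_1}\sqrt{r_k})$, which is $\mathcal F_i$-measurable. By Lemma A.2(i), we can choose $C_1$ so that, w.o.p., $|b_k|<w_k$ implies a loss.

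By (7) and Lemmas A.2, A.3 and A.6, w.h.p. all active rounds satisfy
$$T_k\lesssim1,\quad K^k_{ii}\lesssim1/r_k,\quad\delta_k\lesssim p\tau_k^2,\quad\tau_k\lesssim r_k^{3/2}/n,\quad w_k\lesssim n^{-1/3}.$$
Using (2), we get w.h.p.
$$Q:=\sum_{k\text{ active}}\frac{(b_{k+1}-b_k)^2}{w_k}\lesssim\frac pn\sum_{k\text{ active}}r_k^2\,(K^k_{ii}-K^{k+1}_{ii})\lesssim\frac p{n^{1/3}}.$$
For the last step, note that $K^k_{ii}$ is nonincreasing in $k$. The differences over active rounds with $x\le r_k<2x$ therefore sum to $\lesssim1/x$, and only $x\lesssim n^{2/3}$ occurs.

Given $\mathcal F_i$, the variable $Q$ is a sum of squares of Gaussian variables. Hence $\mathbb E[Q^2\mid\mathcal F_i]\le3\,\mathbb E[Q\mid\mathcal F_i]^2$. By the Paley–Zygmund inequality, $Q\ge\mathbb E[Q\mid\mathcal F_i]/2$ with conditional probability at least $1/12$. The bound on $Q$ thus passes to its conditional mean. With $s_k^2=\mathbb E[(b_{k+1}-b_k)^2\mid\mathcal F_i]$, w.h.p.
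$$\sum_{k\text{ active}}s_k^2/w_k\lesssim p/n^{1/3}.\tag{11}$$

Let $\Lambda=\max\{1,\ell^{C_2}p/n^{1/3}\}$, and call an active round *long* if $\ell s_k>\Lambda w_k$. W.o.p., $|b_{k+1}-b_k|\le\ell s_k$ for all $k$, so a change of sign in round $k$ forces $|b_k|\le\ell s_k$. Given $\mathcal F_i$, the probability that this inequality holds in some long round is
$$\lesssim\sum_{k\text{ long}}s_k\lesssim\frac1\Lambda\sum_{k\text{ active}}\frac{s_k^2}{w_k}.$$
By (11), this is $o(1)$ w.h.p. if $C_2$ is large enough.

Now suppose that $b_0<0$. The density of $b_0$ is bounded, so by Lemma A.6 we also have $b_1<0$, outside an event of probability $o(1)$. By (7), the last round of Stage 1 is inactive, so the weight is positive there. Hence $b_k<0\le b_{k+1}$ for some $k\ge1$. This round is active and, outside an event of probability $o(1)$, it is not long. We conclude that
$$\Pr[b_0<0\text{ and no active round has }|b_k|\le\Lambda w_k]=o(1).\tag{12}$$

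If $a<1/3$, then $\Lambda=1$ for large $d$, and (12) proves the first claim.

If $1/3\le a<2/3$, then w.h.p. $\Lambda w_k\lesssim p/n^{2/3}$ in all active rounds. On this $\mathcal F_i$-measurable event, Lemma A.7 applies to the active rounds, conditionally on $\mathcal F_i$. By (1), $\Pr[b_0<0]\ge c$. So (12) shows that some active round has $|b_k|<w_k$ with probability at least $c/\Lambda\gtrsim d^{1/3}/p$. □

**Lemma A.9** *In the first regression, for $i\in S$, $j\ne i$ and $0<x\le1$,*
$$\Pr[|t_i|\le x]\ge cx,\qquad\Pr[|t_i|\le x,\ |t_j|\le x]\le Cx^2.$$

*Proof.* We have $t_j=z_j/\hat\sigma$, where $m\hat\sigma^2\sim\chi^2_m$ is independent of $(X,\hat\beta)$. Given $X$, the variable $z_i$ is $N(\beta_i/\sqrt{K_{ii}},1)$. Since $1/K_{ii}$ is a bounded multiple of a $\chi^2_{m+1}$ variable, the first bound follows.

Given $X$, the density of $(z_i,z_j)$ is at most $1/(2\pi\sin\psi)$, where $\psi$ is the angle between the residuals of $X_i$ and $X_j$ on the other predictors. These residuals are Gaussian vectors in dimension $m+2$. By (R2), their joint density is at most a constant times an isotropic Gaussian density. So $\psi$ has density at most $C\sin^m\psi$, and $\mathbb E[1/\sin\psi]\le C$. Multiplying by the area $4x^2\hat\sigma^2$ and taking expectations proves the second bound. □

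### A.5 Proofs of the Main Results

*Proof of Theorem 3.1.* (iii) By Lemma A.9 and Markov's inequality, the probability that $|t_i|\le x$ while fewer than $p'$ other predictors have $|t_j|\le x$ is at least
$$cx-Cx^2d/p'.\tag{13}$$
Take $x$ to be a small constant times $p'/d$.

(ii) For $a>0$, combine Lemmas A.4 and A.8 for each $i\in S$. For $p=1$ we use Leamer's argument. Removing $j$ changes $\hat\beta_i$ by $|K_{ij}\hat\beta_j|/K_{jj}\le\sqrt{K_{ii}}\,|z_j|$ in absolute value, and this is less than $|\hat\beta_i|$ when $|z_j|<|z_i|$. A successful run therefore ends with the signs it started with. The regression on $S$ has the correct signs w.h.p., which proves the claim. The constant lower bound then follows from (1).

(i) The upper bound is trivial for $a=0$, and otherwise follows from Lemmas A.4 and A.5. The lower bound follows from (ii) if $a<1/3$, from Lemmas A.4 and A.8 if $1/3\le a<2/3$, and from (iii) if $a\ge2/3$. □

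*Proof of Corollary 4.1.* The counts of wrong blankets follow by summing Theorem 3.1 over the nodes. Each wrong blanket accounts for at most $\kappa$ missing links.

The sign and the $t$-statistic of a link are the same in the first regressions at its two ends, since both are determined by the sample partial correlation. For halving, subtract the second term of (13) once for each end. This shows that each of the at least $d/2$ links is removed at both ends with probability at least $c$.

For disjoint arcs and $a<1/3$, a given link starts with the wrong sign with probability at least $c$. By Theorem 3.1(ii) and Lemma A.4, both ends then remove their only relevant predictor, outside an event of probability $o(1)$. □
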